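# Saddle Flow Dynamics with Few Virtual Variables: Convergence and Its Worst-Case Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the worst-case speed of a saddle flow depends on the number of virtual variables added to it. We consider convex-concave functions with a Lipschitz gradient and a saddle point, and time-invariant augmentations that act only when one of $k$ smooth statistics of a player's $n$ variables changes. A single nonlinear virtual variable makes every trajectory converge, for every such function. The saving has a price. Let $d=n-k\ge 26$ and $k\ge1$. The optimal exponent $\mu$ in the worst-case time $\varepsilon^{-\mu}$ to reach gradient norm $\varepsilon$ lies between constant multiples of $d+d^2/k^2$ and $d+d^2/k$. It is therefore of order $n^2$ for one virtual variable and of order $d$ when $k\ge n/2$. Within this class, a dimension-free exponent requires copying all but boundedly many variables of one player. The convergence results extend to non-negative multipliers and to linear programs.

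## I. Introduction

Saddle flow dynamics descend in one block of variables and ascend in the other. They underlie primal-dual methods for constrained optimization and gradient play in zero-sum games [1], [2]. Convexity-concavity makes them stable but not convergent, since they can oscillate forever. For twice continuously differentiable functions, Holding and Lestas showed that the limiting oscillations solve linear equations [3], [4].

One remedy is to add states. You and Mallada [5] couple every variable to a virtual copy, and prove convergence for all convex-concave functions through an observability argument. This idea has since been developed for polyhedral constraints [6] and in discrete time [9]. Related designs include the auxiliary variables of [4], the phase-lead compensators of Yamashita et al. [7], and second-order mirror descent [8]. To cover bilinear functions of full rank, each of them enlarges the state by at least the dimension of one player.

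It is natural to ask whether this much is needed. The argument of [5] only requires that no oscillation be invisible to the added states. Fewer than $n$ linear statistics of $x\in\mathbb R^n$ always miss an oscillation of some bilinear function. Nonlinear statistics need not, and to our knowledge neither their power nor their limits have been studied in this setting.

Our first result is that one nonlinear statistic, for instance $\sum_i e^{x_i}$, gives convergence for every convex-concave function with a Lipschitz gradient and a saddle point. The design is fixed in advance, and no genericity or uniqueness is assumed of the problem. With $k$ suitable polynomial statistics, gradient norm $\varepsilon$ is reached in time $\varepsilon^{-O(1+d+d^2/k)}$, where $d=n-k$.

Our second result is a lower bound for every choice of $k$ smooth statistics per player, when $d\ge26$. Some convex-concave function has a trajectory that keeps all of them exactly constant, and keeps the gradient norm above $\varepsilon$, for time $\varepsilon^{-\Omega(d+d^2/k^2)}$. The two exponents have the same order when $k$ is bounded and when $k$ is proportional to $n$. In between, we leave a gap of order $\min\{k,n/k\}$. For comparison, the lower bound of [10] for stationary linear methods is $\varepsilon^{-2}$ and does not grow with the dimension.

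The upper bound uses a quantitative form of the linearity of limiting solutions [3], and a covering argument of the kind used for generic observability and Hölder embeddings [13], [14]. The lower bound uses a rank lemma of Flanders [16], the classical envelope argument for degenerate Gauss maps [15], and Whitney's extension theorem [17], [18].

Section II defines the class of dynamics and states the main theorem. Sections III and IV prove the upper and lower bounds. Section V treats projections and linear programs, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $D$ and $D^2$ denote first and second derivatives. For a function $f$ on $[0,T]$, $\overline f$ is its mean. On an interval, $\operatorname{osc}f$ is the largest difference between the maximum and minimum of a coordinate of $f$. The imaginary unit is $\mathrm i$. Smooth means $C^\infty$. Positive constants $c,C$ may change from line to line.

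## II. Problem Formulation

Let $S:\mathbb R^n\times\mathbb R^m\to\mathbb R$. Write $z=(x,y)$ and $F=(\nabla_xS,-\nabla_yS)$, so that the plain saddle flow is $\dot z=-F(z)$.

**Assumption 1.** $S$ is convex-concave, $\nabla S$ is $L$-Lipschitz, and $S$ has a saddle point $z_\star$.

Under this assumption $F$ is monotone and $F(z_\star)=0$.

**Definition 1 (Augmentation).** An augmentation of order $k$ gives the minimizing player a state $(p,v)\in\mathbb R^n\times\mathbb R^k$ with
$$
\dot p=-\nabla_xS(x,y)+f_1(p,v),\qquad \dot v=f_2(p,v),\qquad x=p+f_3(p,v). \tag{1}
$$
The maps $f_1,f_2,f_3$ are locally Lipschitz and vanish when $v=g(p)$, for some smooth $g:\mathbb R^n\to\mathbb R^k$. Such states are called *aligned*. The maximizing player has a system of the same form, driven by $+\nabla_yS$, with its own maps and its own $k$ virtual variables. None of the maps depends on $S$.

The regularization of [5] has $g(p)=p$, $f_2=-f_1=(p-v)/\rho$ and $f_3=0$. A first-order phase-lead compensator [7] has $g(p)=p$ and $f_1=0$, with $f_2$ and $f_3$ proportional to $p-v$. Definition 1 also allows arbitrary nonlinear penalties, and it assumes neither convexity nor passivity of the added terms.

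**Definition 2 (Convergence Exponent).** Let $m=n$. Consider all $S$ satisfying Assumption 1 with $L=1$ and $\|z_\star\|\le1$, and all aligned initial states with $\|z(0)\|\le1$. For a given augmentation, let $T_\varepsilon$ be the supremum, over these, of the first time at which $\|\nabla S(z(t))\|\le\varepsilon$. This time is infinite if the event never occurs. Define
$$
\mu(n,k):=\inf\ \limsup_{\varepsilon\to0}\frac{\log T_\varepsilon}{\log(1/\varepsilon)},
$$
where the infimum is over all augmentations of order $k$.

**Theorem 1 (Price of Missing Virtual Variables).** *Let $1\le k\le n$ and $d=n-k$. Then*
$$
\mu(n,k)\le 32+320\left(d+\frac{d^2}{k}\right).
$$
*There is an absolute constant $c>0$ such that, whenever $d\ge26$,*
$$
\mu(n,k)\ge c\left(d+\frac{d^2}{k^2}\right).
$$

In particular, $\mu(n,1)=\Theta(n^2)$, and $\mu(n,n-d)=\Theta(d)$ for $26\le d\le n/2$. Along a sequence of dimensions, the exponent stays bounded if and only if $d$ does. We have not optimized the numerical constants.

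*Remark.* The lower bound is a worst-case statement, and its hard instance depends on the augmentation and on $\varepsilon$. It does not cover methods that intervene while the statistics are constant. Examples are anchoring [12], direct gradient feedthrough [11], and virtual variables driven by the norm of the gradient.

## III. Convergence with Few Virtual Variables

We augment only the minimizing player, and allow any $m$. Given a smooth $g$, put $e:=g(p)-v$ and consider
$$
\dot p=-\nabla_xS(x,y),\qquad \dot v=e,\qquad x=p+Dg(p)^Te,\qquad \dot y=\nabla_yS(x,y). \tag{2}
$$
This is an augmentation in the sense of Definition 1. The form of $x$ is chosen to make it dissipative for any $g$. For an arbitrary point $z'=(x',y')$, let
$$
V_{z'}:=\tfrac12\|p-x'\|^2+\tfrac12\|e\|^2+\tfrac12\|y-y'\|^2 .
$$
Since $\dot e=Dg(p)\dot p-e$, we have
$$
\dot V_{z'}=-F(z)^T(z-z')-\|e\|^2. \tag{3}
$$
Thus $e$ takes the role of the observable certificate in [5]. It remains to choose $g$ so that it detects every oscillation.

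### A. Observable Outputs

Let $\mathcal U_R^N$ be the set of solutions $u:[0,1]\to\mathbb R^N$ of equations
$$
\ddot u=Ku+\beta
$$
with $\|K\|$, $\|\beta\|$, $\sup\|u\|$ and $\sup\|\dot u\|$ all at most $R$.

**Lemma 2 (Polynomial Outputs).** *Let $N,k_0\ge1$, let $P=N^2+3N$, and let $\ell>1+2P/k_0$ be an integer. For almost every choice of coefficients $c_{ij}\in\mathbb R^{k_0}$, the map*
$$
g_0(u)=\sum_{i=1}^N\sum_{j=1}^{\ell}c_{ij}u_i^j
$$
*has the following property. For every $R$ there is $C$ such that*
$$
\operatorname{osc}u\le C\,(\operatorname{osc}g_0(u))^{1/\ell}\qquad\text{for all }u\in\mathcal U_R^N. \tag{4}
$$

*Proof.* It suffices to fix an integer $R$ and a bounded box of coefficients. Call a choice of coefficients $\alpha$-bad if some $u\in\mathcal U_R^N$ has $\operatorname{osc}u=\alpha$ and $\operatorname{osc}g_0(u)\le\alpha^\ell$.

A solution depends in a Lipschitz way on the $P$ parameters $(K,\beta,u(0),\dot u(0))$. Hence the solutions with oscillation $\alpha\le1$ contain an $\alpha^\ell$-net, in the supremum norm, of size at most $C\alpha^{-\ell P}$. For an $\alpha$-bad choice, some member of the net has $\operatorname{osc}g_0(u)\le C\alpha^\ell$.

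Fix a member $u$ and a coordinate $i$ with oscillation $\alpha$. Choose times $t_0,\dots,t_\ell$ at which $u_i$ takes equally spaced values across its range. For each component of $g_0$, the $\ell$ differences $g_0(u(t_a))-g_0(u(t_0))$ depend affinely on the $\ell$ coefficients attached to $u_i$. The determinant of this dependence is a Vandermonde determinant, of size $c\alpha^{\ell(\ell+1)/2}$. By Fubini's theorem, the coefficients for which all differences are at most $C\alpha^\ell$ have measure at most $C\alpha^{k_0\ell(\ell-1)/2}$.

The $\alpha$-bad set therefore has measure at most
$$
C\alpha^{\ell\,(k_0(\ell-1)/2-P)},
$$
and the exponent is positive. By the Borel–Cantelli lemma, almost every choice has a threshold $\alpha_0$ such that it is not $\alpha$-bad for any dyadic $\alpha\le\alpha_0$.

Now take a nonconstant $u\in\mathcal U_R^N$, and let $\alpha$ be the largest dyadic number at most $\min\{\alpha_0,\operatorname{osc}u\}$. For some $\vartheta\in(0,1]$, the curve $t\mapsto u(\vartheta t)$ has oscillation exactly $\alpha$, and it belongs to $\mathcal U_R^N$. Hence $\operatorname{osc}g_0(u)>\alpha^\ell\ge c(\operatorname{osc}u)^\ell$. ∎

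Given $1\le k<n$, set
$$
k_0=\min\{k,d\},\qquad N=d+k_0,\qquad \ell=\lfloor2P/k_0\rfloor+2 .
$$
Split $p=(p',p'')\in\mathbb R^N\times\mathbb R^{k-k_0}$, and define
$$
g(p):=(g_0(p'),\,p''), \tag{5}
$$
with $g_0$ as in Lemma 2. For $k=n$, take $g(p)=p$ and $\ell=1$. Since $P\le10d^2$, in all cases
$$
\ell\le2+20(d+d^2/k). \tag{6}
$$

### B. Convergence and Rate

**Theorem 3 (Convergence with $k$ Virtual Variables).** *Let Assumption 1 hold, and let $g$ be given by (5). Every trajectory of (2) converges to an aligned state at which $(x,y)$ is a saddle point. For $T\ge1$,*
$$
\frac1T\int_0^T\|\nabla S(z(t))\|^2\,dt\le C\,T^{-1/(8\ell)}, \tag{7}
$$
*where $C$ depends only on $n,m,g,L$ and on bounds for $z_\star$ and the initial state.*

The proof needs a lemma which says that a nearly lossless trajectory sees a nearly bilinear function.

**Lemma 4 (Bilinear Approximation).** *Let Assumption 1 hold, let $\tau>0$, and let $z:[0,T]\to\mathbb R^{n+m}$ be continuous with*
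$$
\overline{F(z)^T(z-\bar z)}\le K_0\tau^2 .
$$
*Then there are matrices $A$ and $B$, with rows of norm at most $L$, such that every coordinate of*
$$
\nabla_xS(z)-\nabla_xS(\bar z)-A(y-\bar y)\quad\text{and}\quad\nabla_yS(z)-\nabla_yS(\bar z)-B(x-\bar x)
$$
*has mean absolute value at most $(2K_0+L)\tau$.*

*Proof.* Translate and subtract an affine function so that $\bar z=0$, $S(0)=0$ and $\nabla S(0)=0$. This does not change the hypothesis. Now $h:=F(z)^Tz\ge0$ by monotonicity.

For $\|u\|=\tau$, convexity-concavity gives
$$
S(z)+\nabla_xS(z)^T(u-x)\le S(u,y)\le S(u,0)+\nabla_yS(u,0)^Ty
$$
and
$$
S(z)-\nabla_yS(z)^Ty\ge S(x,0)\ge0 .
$$
Combining these with $S(u,0)\le L\tau^2/2$ yields
$$
\phi_u:=\nabla_xS(z)^Tu-\nabla_yS(u,0)^Ty\le h+L\tau^2/2 .
$$

The mean of $\phi_u$ is $\overline{\nabla_xS(z)}^{\,T}u$. Take $u$ to be $\pm\tau$ times the $i$th unit vector, with the sign that makes this mean non-negative. Then
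$$
\overline{|\phi_u|}\le2\,\overline{\max\{\phi_u,0\}}\le(2K_0+L)\tau^2 .
$$
Divide by $\tau$ and take $\pm\nabla_yS(u,0)^T/\tau$ as the $i$th row of $A$. Exchanging the players gives $B$. ∎

*Proof of Theorem 3.* By (3) with $z'=z_\star$, the trajectory is bounded and $\int_0^\infty\|e\|^2\le C$. Consequently $p$, $e$, $z$ and $\dot p$ are bounded and Lipschitz in time.

We may assume that $T$ is an integer. Put $\tau=T^{-1/2}$. Integrating (3) with $z'=\bar z$ verifies the hypothesis of Lemma 4. We also have $\overline{\|e\|}\le C\tau$, and hence $\overline{\|x-p\|}\le C\tau$.

Let $w:=-\nabla_xS(\bar z)-A(y-\bar y)$. Lemma 4 gives
$$
\dot p=w+r_1,\qquad \dot w=Kp+\beta+r_2,\qquad \overline{\|r_1\|+\|r_2\|}\le C\tau, \tag{8}
$$
where $K=-AB$ and $\beta=AB\bar x-A\nabla_yS(\bar z)$ are bounded.

Split $[0,T]$ into unit intervals $I$, and put
$$
\delta_I:=\int_I\big(\|r_1\|+\|r_2\|+\|e\|\big)\,dt .
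$$
These numbers are bounded, and their average is at most $C\tau$.

Fix $I$. Since $e$ is bounded and Lipschitz, $\sup_I\|e\|\le C\delta_I^{1/2}$. Since $\dot v=e$, it follows that $\operatorname{osc}g(p)\le C\delta_I^{1/2}$. In particular, $p''$ is constant on $I$ up to this error.

Freeze $p''$ at its initial value in the first $N$ rows of (8). By Grönwall's inequality, $p'$ is then within $C\delta_I^{1/2}$ of a time translate of some $u\in\mathcal U_R^N$, with $R\le C$. Thus $\operatorname{osc}g_0(u)\le C\delta_I^{1/2}$, and (4) gives
$$
\operatorname{osc}p\le C\delta_I^{1/(2\ell)} .
$$
For $k=n$ this bound is immediate.

As $\dot p$ is bounded and Lipschitz, $\sup_I\|\dot p\|\le C(\operatorname{osc}p)^{1/2}$. Averaging over $I$ with Jensen's inequality gives
$$
\overline{\|\dot p\|}\le C\tau^{1/(4\ell)}. \tag{9}
$$

For the other player, use Lemma 4 again and integrate by parts:
$$
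\overline{\|\dot y\|^2}=\overline{\nabla_yS(z)^T\dot y}\le\overline{\big(\nabla_yS(\bar z)+B(p-\bar x)\big)^T\dot y}+C\tau\le C\big(\overline{\|\dot p\|}+\tau\big). \tag{10}
$$
Since $\dot p$ is bounded, (9) and (10) prove (7).

Finally, there are times tending to infinity along which $\dot p$, $\dot y$ and $e$ tend to zero and $(p,y)$ has a limit $z'$. This limit is a saddle point. By (3), $V_{z'}$ is non-increasing, so it tends to zero. ∎

If no rate is required, the output can be written down explicitly.

**Corollary 5 (One Explicit Virtual Variable).** *Let Assumption 1 hold, and let $g(p)=\sum_ie^{p_i}$. Every trajectory of (2) converges to an aligned state at which $(x,y)$ is a saddle point.*

*Proof.* Borel's theorem [19] states that $e^{h_1},\dots,e^{h_J}$ are linearly independent when the $h_j$ are entire and no two differ by a constant.

Suppose that $u\in\mathcal U_R^n$ keeps $g(u)$ constant. Its coordinates are entire. Group them according to constant differences. Each group contributes one exponential with a positive coefficient, so Borel's theorem excludes every nonconstant group. Hence $u$ is constant.

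By compactness of $\mathcal U_R^n$, for each $\alpha>0$ there is $C_\alpha$ with
$$
\operatorname{osc}u\le\alpha+C_\alpha\operatorname{osc}g(u).
$$
Use this in place of (4), with $p'=p$. It gives $\limsup_{T\to\infty}\overline{\|\dot p\|}\le C\sqrt\alpha$ for every $\alpha$. The rest of the proof is unchanged. ∎

## IV. Lower Bound on the Convergence Time

An augmentation stays aligned along any trajectory of the plain flow that lies in a level set of each player's statistics. It therefore suffices to hide a long trajectory in a product of submanifolds.

**Theorem 6 (Hidden Trajectories).** *Let $M_x,M_y\subset\mathbb R^n$ be smooth submanifolds of dimension $d=n-k$, contained in the ball of radius $1/4$. Let $r\ge1$ and $s\ge0$ be integers with*
$$
8r+5+8s(k+1)(k+2)\le d, \tag{11}
$$
*and put $\omega=(r+1)(s+1)$. There is $c>0$ such that the following holds for all small $\varepsilon>0$. Some $S$ satisfying Assumption 1, with $L=1$ and $\|z_\star\|\le1$, has a plain saddle flow trajectory with*
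$$
z(t)\in M_x\times M_y\quad\text{and}\quad\|\nabla S(z(t))\|>\varepsilon\qquad\text{for }0\le t\le c\,\varepsilon^{-\omega/12}.
$$

The proof has three steps. We pass to a slice of each manifold with nondegenerate curvature. We then fit a fixed spiral close to that slice. Finally, we perturb a quadratic function so that the projected spiral becomes an exact trajectory.

### A. Nondegenerate Slices

**Lemma 7 (Slicing).** *Let $M\subset\mathbb R^n$ be a smooth submanifold of dimension $d=n-k$. Let $\sigma\ge0$ and $N\ge1$ be integers with*
$$
N+\sigma(k+1)(k+2)\le d-1 .
$$
*Then there are an affine subspace $\mathcal L$, a point $x_0\in\mathcal L$, and a smooth submersion $G=(G_1,\dots,G_\kappa)$ on a neighborhood of $x_0$ in $\mathcal L$, such that:*

1. *$x_0\in\{G=0\}\subset M$, and $G_1(x)=\|x-o\|^2-\mathrm{const}$ for some point $o$.*
2. *There are orthonormal vectors $u_1,\dots,u_\sigma$ in $E:=\ker DG(x_0)$ for which*
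$$
\mathcal B:E\to\mathbb R^{\sigma\kappa},\qquad \mathcal B\zeta=\big(D^2G(x_0)[u_i,\zeta]\big)_{i\le\sigma},
$$
*is onto and has a kernel of dimension at least $N$.*

*Proof.* Intersect $M$ transversally with a sphere, and start with $\mathcal L=\mathbb R^n$ and $\kappa=k+1$. We maintain a submanifold $M'$ of both $M$ and this sphere, of codimension $\kappa$ in $\mathcal L$, with
$$
\dim M'\ge N+\sigma\kappa(\kappa+1). \tag{12}
$$
Locally, $M'$ has a defining map $G$ as in item 1.

Suppose that $\mathcal B$ is onto for some point of $M'$ and some tangent vectors $u_i$. These vectors are then independent and can be orthonormalized, and (12) gives item 2. This case occurs if $\sigma=0$. It also occurs if $\kappa=1$, since $D^2G_1=2I$.

Otherwise, choose the point and the vectors to maximize the rank of $\mathcal B$, and extend the vectors to smooth tangent fields. The rank is constant nearby. So there is a smooth family $(b_1,\dots,b_\sigma)$, with $b_i\in\mathbb R^\kappa$, that annihilates the image of $\mathcal B$. After relabeling, $b_1\ne0$.

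If $\mathcal B$ has maximal rank in a linear space of maps, every $\mathcal B'$ in that space sends $\ker\mathcal B$ into the image of $\mathcal B$ [16]. Indeed, $\mathcal B+t\mathcal B'$ would otherwise have larger rank for small $t\neq0$. Applying this to the tuples $(u,0,\dots,0)$ gives
$$
b_1^TD^2G[u,\zeta]=0\qquad\text{for all tangent }u\text{ and all }\zeta\in\ker\mathcal B .
$$
Let $\nu$ be the unit normal field along $DG^Tb_1$. The display says that $D\nu$ sends $\ker\mathcal B$ into the normal space. Hence $D\nu$ has rank $f\le\sigma\kappa+\kappa\le2\sigma\kappa$.

Pass to an open set on which $f$ is constant. There $\nu=\tilde\nu\circ\xi$, where $\xi$ is a submersion to $\mathbb R^f$ with connected fibers and $\tilde\nu$ is an immersion. The function $\nu(x)^Tx$ has differential $x^TD\nu$ on $M'$. It is therefore constant on the fibers, and equals $\psi\circ\xi$ for a smooth $\psi$. Each fiber thus satisfies
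$$
x^T\tilde\nu(\xi)=\psi(\xi),\qquad x^TD\tilde\nu(\xi)=D\psi(\xi).
$$
These are $f+1$ independent affine equations in $x$, because $\tilde\nu$ is an immersion into the unit sphere.

The fiber has dimension $\dim M'-f$. It therefore has codimension $\kappa-1$ in the affine subspace just described, and it satisfies (12) with $\kappa-1$ in place of $\kappa$. Replace $M'$ by the fiber and repeat. The process stops at $\kappa=1$ at the latest. ∎

### B. Fitting a Spiral

Define the frequency sets
$$
\Lambda_1=\{1,\dots,s\},\qquad \Lambda_2=\{0,\,s+1,\,2(s+1),\dots,\,r(s+1)\},\qquad\Lambda=\Lambda_1\cup\Lambda_2 .
$$
Every integer in $[0,\omega)$ outside $\Lambda$ is uniquely a sum $j+j'$ with $j\in\Lambda_1$ and $j'\in\Lambda_2\setminus\{0\}$. This is how about $r+s$ frequencies will cancel about $rs$ harmonics.

For parameters $\lambda$ and $\varepsilon$, define $\gamma(\varrho,\theta)$ by its coordinates
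$$
\gamma_{j,a}=\begin{cases}\lambda^2\varepsilon^j\varrho^ae^{\mathrm ij\theta},&j\in\Lambda_1,\\ \lambda\,\varepsilon^j\varrho^ae^{\mathrm ij\theta},&j\in\Lambda_2,\end{cases}\qquad a=1,2,3,4. \tag{13}
$$
The coordinates with $j=0$ are real, and the others lie in $\mathbb C\cong\mathbb R^2$. Thus
$$
\gamma=(\lambda^2\gamma_1,\lambda\gamma_2)\in\mathbb R^{8s}\times\mathbb R^{8r+4},
$$
where $\gamma_1,\gamma_2$ do not depend on $\lambda$. The surface $\gamma$ does not depend on the manifold, so both players can share it.

**Lemma 8 (Fitting).** *Let $\mathcal L,x_0,G$ be given by Lemma 7 with $\sigma=8s$ and $N=8r+4$. For all small $\lambda,\varepsilon>0$ there is a linear isometry $Q$, into the direction space of $\mathcal L$, with*
$$
G(x_0+Q\gamma(\varrho,\theta))=\varepsilon^\omega R_1(\varrho,\theta)+(\varrho-1)^4R_2(\varrho,\theta) \tag{14}
$$
*on $[1/2,1]\times\mathbb R$. The functions $R_1,R_2$ are bounded in $C^2$ uniformly in $\varepsilon$.*

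*Proof.* Let $Q=(Q_1,Q_2)$ be any linear map into the direction space, split according to $(\gamma_1,\gamma_2)$. For $j>0$, write its action on coordinate $(j,a)$ as $w\mapsto\operatorname{Re}(w\zeta_{j,a})$, with a complex vector $\zeta_{j,a}$. For $j=0$, let $\zeta_{0,a}$ be the corresponding column.

Let $\Gamma_l(Q,\lambda,\varepsilon,\varrho)$ be the $l$th Fourier coefficient in $\theta$ of $G(x_0+Q\gamma)$. We will make the 3-jet of $\Gamma_l$ at $\varrho=1$ vanish for $0\le l<\omega$.

*Normalizing the equations.* In the Taylor expansion in $\varepsilon$, the coefficient of $\varepsilon^j$ is a trigonometric polynomial of degree at most $j$. Hence $\Gamma_l$ is divisible by $\varepsilon^l$.

The expansion in $\lambda$, with derivatives taken at $x_0$, is
$$
\lambda\,DG\,Q_2\gamma_2+\lambda^2\big(DG\,Q_1\gamma_1+\cdots\big)+\lambda^3\big(D^2G[Q_1\gamma_1,Q_2\gamma_2]+\cdots\big)+O(\lambda^4).
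$$
The omitted terms involve only $\gamma_2$, so their frequencies are multiples of $s+1$.

Consequently $\Gamma_l=\lambda^{w_l}\varepsilon^l\tilde\Gamma_l$ with $\tilde\Gamma_l$ smooth. Here $w_l=1$ on $\Lambda_2$, $w_l=2$ on $\Lambda_1$, and $w_l=3$ for the remaining $l<\omega$. At $\lambda=\varepsilon=0$, up to nonzero numerical factors,
$$
\tilde\Gamma_l=\sum_a\varrho^a\,DG\,\zeta_{l,a}\qquad(l\in\Lambda), \tag{15}
$$
$$
\tilde\Gamma_l=\sum_{a,a'}\varrho^{a+a'}D^2G[\zeta_{j,a},\zeta_{j',a'}]\qquad(l=j+j'\notin\Lambda). \tag{16}
$$

We impose $Q^TQ=I$ and the vanishing of the 3-jets of all $\tilde\Gamma_l$, with one exception. For $l\notin\Lambda$ we omit the first component. That component vanishes automatically when $Q^TQ=I$, because
$$
G_1(x_0+Q\gamma)=DG_1(x_0)Q\gamma+\|\gamma\|^2
$$
and $\|\gamma\|$ does not depend on $\theta$.

*Solving the equations.* Any four distinct powers of $\varrho$ have independent 3-jets at $1$. Put $H_h=\nabla^2G_h(x_0)$, so that $H_1=2I$. By (15) and (16), the system at $\lambda=\varepsilon=0$ is obtained by applying a surjective linear map to
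$$
\Big(DG\,Q,\quad Q_1^TQ_1-I,\quad (Q_1^TH_hQ_2)_{h\le\kappa},\quad Q_2^TQ_2-I\Big). \tag{17}
$$

Take $u_1,\dots,u_\sigma$ as the columns of $Q_1$, and orthonormal vectors in $\ker\mathcal B$ as the columns of $Q_2$. Then (17) vanishes. Its differential at this point is onto, as the following variations show.

1. Arbitrary variations cover the first block.
2. Variations $\delta Q_1=Q_1X$ fix the first block and cover the symmetric matrices in the second.
3. Variations of $Q_2$ with columns in $E$ fix the first two blocks. They cover the third because $\mathcal B$ is onto.
4. Variations $\delta Q_2=Q_2X$ fix the first three blocks and cover the symmetric matrices in the fourth.

The implicit function theorem now gives a solution $Q$ for all small $\lambda$ and $\varepsilon$.

*The remainder.* The frequencies $|l|<\omega$ contribute $(\varrho-1)^4R_2$. The Taylor polynomial of degree $\omega-1$ in $\varepsilon$ has no other frequencies, so the rest is $\varepsilon^\omega R_1$. The bounds are uniform because $Q$ ranges over a compact set. ∎

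### C. From the Spiral to a Convex-Concave Function

We use the $C^{1,1}$ extension theorem of Whitney and Glaeser [17], [18]. Suppose that a scalar function $\phi$ and a vector function $w$ on a compact set satisfy
$$
\|w(z)-w(z')\|\le H\|z-z'\|,\qquad|\phi(z')-\phi(z)-w(z)^T(z'-z)|\le H\|z-z'\|^2 .
$$
Then $\phi$ extends to the whole space with $\nabla\phi=w$ on that set. The extension has a $CH$-Lipschitz gradient, where $C$ depends only on the dimension.

*Proof of Theorem 6.* By (11), Lemmas 7 and 8 apply to both $M_x$ and $M_y$. Fix one small $\lambda$ for both. Denote the resulting base points by $x_0,y_0$ and the isometries by $Q_x,Q_y$.

For a large constant $K$, chosen below, set
$$
\eta=K\varepsilon^{\omega/3},\qquad T=K^{-1}\eta^{-1/4},\qquad\delta=\varepsilon^\omega+(\eta T)^4\le2\eta^3/K^3. \tag{18}
$$
We take $\varepsilon$ small enough that $T\ge1$ and $\eta T\le1/2$. The constants $c,C$ in the next three steps do not depend on $K$ or $\varepsilon$.

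*A quadratic function.* The spiral $\gamma(t):=\gamma(e^{-\eta t},t)$ solves $\dot\gamma=(\Omega-\eta\Delta)\gamma$. Here $\Omega$ multiplies coordinate $(j,a)$ by $\mathrm ij$ and is skew-symmetric, while $\Delta\succeq I$ multiplies it by $a$.

Write $x-x_0=Q_x\xi+x^\perp$ and $y-y_0=Q_y\upsilon+y^\perp$, as orthogonal decompositions. Define
$$
S_0=-\xi^T\Omega\upsilon+\frac\eta2\big(\xi^T\Delta\xi+\|x^\perp\|^2\big)-\frac\eta2\big(\upsilon^T\Delta\upsilon+\|y^\perp\|^2\big).
$$
This function is $\eta$-strongly convex-concave, has a bounded Hessian, and has the saddle point $\hat z=(x_0,y_0)$. Its saddle flow has the trajectory
$$
z^0(t)=(x_0+Q_x\gamma(t),\ y_0+Q_y\gamma(t)).
$$

*Moving onto the manifolds.* On each slice, take local coordinates that include $G$, and set those coordinates to zero. This moves a point by a smooth matrix times $G$. Applied to $z^0(t)$, it gives a curve $z(t)=(x(t),y(t))\in M_x\times M_y$.

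On $[0,T]$ we have $|e^{-\eta t}-1|\le\eta T$ and $\eta\le\eta T$. By (14), $z-z^0$ and its first two time derivatives are at most $C\delta$. Hence the defect
$$
w(t):=(-\dot x(t),\dot y(t))-\nabla S_0(z(t))
$$
satisfies $\|w\|+\|\dot w\|\le C\delta$.

*Absorbing the defect.* The coordinate $\gamma_{0,1}=\lambda e^{-\eta t}$ decreases at rate at least $\lambda\eta/2$, and $\delta$ is much smaller than $\eta$. It follows that
$$
\|z(t)-z(t')\|\ge c\,\eta\,|t-t'|\qquad(t,t'\in[0,T]).
$$
On the curve, prescribe the gradient $w(t)$ and the value $\phi(z(t))=\int_0^tw^T\dot z$. Then $\|w(t)-w(t')\|\le C\delta|t-t'|$, and
$$
\big|\phi(z(t'))-\phi(z(t))-w(t)^T(z(t')-z(t))\big|\le C\delta|t-t'|^2 .
$$
The extension theorem gives a function $\phi$ whose gradient has Lipschitz constant at most $C\delta/\eta^2$. By (18), this is at most $\eta/2$ once $K$ is large. Fix such a $K$.

*Conclusion.* The function $S=S_0+\phi$ is $\eta/2$-strongly convex-concave, and $z(t)$ is an exact trajectory of its saddle flow on $[0,T]$. Strong monotonicity gives
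$$
\|z_\star-\hat z\|\le\frac2\eta\|\nabla\phi(\hat z)\|\le\|z(0)-\hat z\|+C\delta/\eta .
$$
Thus $\|z_\star\|\le1$ for small $\lambda$ and $\varepsilon$.

The frequency $1$ belongs to $\Lambda$, and $\delta\le2\varepsilon^\omega$ with $\omega\ge2$. Therefore
$$
\|\nabla S(z(t))\|=\|\dot z(t)\|\ge\lambda^2\varepsilon/2-C\delta\ge\lambda^2\varepsilon/4
$$
throughout a time $T\ge c\,\varepsilon^{-\omega/12}$.

Finally, divide $S$ by a constant to obtain $L=1$, which only slows the trajectory, and rescale $\varepsilon$ by a constant. ∎

*Proof of Theorem 1.* By (7), the augmentation (2), (5) has $T_\varepsilon\le C\varepsilon^{-16\ell}$. Together with (6), this gives the upper bound.

For the lower bound, take any augmentation of order $k$. For each player, choose a point near the origin at which $Dg$ has locally constant rank. Such points are dense. The level set through this point contains a submanifold of dimension $d$ within the ball of radius $1/4$.

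Apply Theorem 6 to these two submanifolds, and start from the aligned state at $z(0)$. The hidden trajectory, with constant virtual variables, solves the augmented dynamics. It is the only solution because the vector field is locally Lipschitz. Hence $\mu(n,k)\ge(r+1)(s+1)/12$ whenever (11) holds.

For $d\ge26$, take
$$
r=\lfloor(d-10)/16\rfloor,\qquad s=\lfloor d/(96k^2)\rfloor .
$$
Then $r\ge1$, and (11) holds because $(k+1)(k+2)\le6k^2$. Moreover, $r+1\ge d/26$ and $s+1\ge(1+d/k^2)/97$. This proves the lower bound. ∎

*Remark.* Theorem 6 concerns only the plain flow. It therefore applies to any method, whatever its internal memory, that follows this flow while $k$ fixed smooth statistics of each player remain constant.

## V. Projected Saddle Flow Dynamics

Now restrict $y$ to $\mathbb R^m_{\ge0}$, and replace the last equation of (2) by
$$
\dot y=[\nabla_yS(x,y)]_y^+. \tag{19}
$$
The projection sets a negative component of the vector field to zero when the corresponding coordinate of $y$ is zero. Solutions are understood in the Carathéodory sense, as in [2].

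### A. Convergence of Projected Flows

**Theorem 9 (Projected Flows).** *Let $S$ be convex-concave on $\mathbb R^n\times\mathbb R^m$ with an $L$-Lipschitz gradient, and let it have a saddle point over $\mathbb R^n\times\mathbb R^m_{\ge0}$. Then Theorem 3 and Corollary 5 hold for the projected dynamics, with $\|\nabla S\|^2$ in (7) replaced by*
$$
\|\nabla_xS\|^2+\|[\nabla_yS]_y^+\|^2 .
$$

*Proof.* Write $\dot y=\nabla_yS+\nu$, where $\nu\ge0$ and $\nu^Ty=\nu^T\dot y=0$ almost everywhere. For $y'\ge0$, the right side of (3) gains the non-positive term $-\nu^Ty'$. Boundedness and the estimate on $e$ follow as before.

The mean of $F(z)^T(z-\bar z)$ is non-negative by monotonicity. Taking $z'=\bar z$ therefore bounds both this mean and $\bar\nu^T\bar y$ by $C\tau^2$. In particular, Lemma 4 applies.

If $\bar y_j<\tau$, then $\overline{|y_j-\bar y_j|}\le2\tau$. We may thus set column $j$ of $A$ to zero at a cost of $C\tau$. For every other $j$, we have $\bar\nu_j\le C\tau$. Hence $\overline{\|A\nu\|}\le C\tau$, and (8) remains valid.

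The identity $\|\dot y\|^2=\nabla_yS^T\dot y$ still holds, so (9) and (10) follow. The limit point in the last step is a constrained saddle point, because the normal cone of the orthant has a closed graph. ∎

### B. Application: Linear Programs

Consider the problem of minimizing $c^Tx$ subject to $Ax\le b$, and suppose that it has an optimal solution. Apply Theorem 9 to its Lagrangian, with the output of Corollary 5. The resulting dynamics are
$$
\dot p=-c-A^Ty,\qquad \dot v=\sum_le^{p_l}-v,
$$
$$
x_i=p_i+e^{p_i}\Big(\sum_le^{p_l}-v\Big),\qquad \dot y=[Ax-b]_y^+ .
$$
From every initial state with $y(0)\ge0$, the pair $(x,y)$ converges to a primal-dual optimal solution. The program may be degenerate and may have many solutions.

This uses one virtual variable in place of the $n+m$ in [5]. In exchange, the primal agents must share one scalar sum, so the scheme is less local than the one in [5].

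## VI. Conclusion

For convex-concave functions with a Lipschitz gradient and a saddle point, one nonlinear virtual variable is enough for convergence. Within the class of Definition 1, a dimension-free convergence exponent requires almost a full copy of one player's variables. The optimal exponent is of order $n^2$ with one virtual variable, and of order $n-k$ when $n/2\le k\le n-26$.

Two questions remain open. The first is whether $d+d^2/k$ is the correct order for all $k$. The extra factor of $k$ in the lower bound comes from repeating the slicing step in Lemma 7. The second is whether the rate (7), which is a time average, also holds at every time.
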